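\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\off}{off}

\title{Exact Re-Quantization: Low-Bit Linear Encoders of Near-Linear Width Realize Every Interior Gram Matrix That Parity Allows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bitwidth-heterogeneous federated learning, a server merges the clients' encoders and re-quantizes the result for each device. In the linear model of self-supervised learning, an encoder $w$ with $m$ rows and $d$ columns is judged only by its Gram matrix $w^Tw$. With $s$-bit weights, this matrix must obey three congruences, and $w^Tw/m$ must lie in a certain polytope. We prove that, away from the boundary of the polytope, these are the only obstructions at near-linear width. If $m\ge C\eps^{-2}d(s+\log^2d)$, then every integer matrix $G$ that obeys the congruences, and for which $G/m$ lies in the polytope shrunk by a factor $1-\eps$ about its center, is \emph{exactly} the Gram matrix of an $s$-bit encoder of width $m$. This holds for every $s\ge1$, including binary weights. For fixed $s$ and $\eps$, width $\Omega(d\log d)$ is necessary. For target covariances with such a margin, and at these widths, the result gives the exact minimum of the quantized self-supervised objective. We also obtain lossless aggregation of encoders of different bitwidths under an explicit spectral condition.
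\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a shared model on devices that differ both in their data and in their hardware. One such difference is the number of bits with which a device can store a weight \cite{yoon}. Chen, Vikalo and Wang \cite{fedqssl} addressed data and bitwidth heterogeneity together. In their scheme, Fed-QSSL, clients run low-bit self-supervised learning (SSL), and a server de-quantizes, aggregates and re-quantizes their models. They single out three difficulties: low-bit models may lack expressiveness, models of different precision have to be merged, and the merged model has to be returned at each device's precision.

Their analysis uses the linear SSL objective $\|\bar X-W^TW\|_F^2$ of \cite{wang}, where $\bar X$ is the data covariance and $W$ is the encoder. It treats quantization as additive noise, and its convergence bound retains a term proportional to the variance of that noise. This leaves open whether the error is forced by the low-bit format or only by the way in which the weights are rounded. All three difficulties lead to the same question: \emph{which matrices are Gram matrices of $s$-bit encoders of a given width?}

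There are two evident obstructions. The first is convexity: a Gram matrix is a sum of outer products of codebook vectors. The second is parity: products of codebook entries satisfy congruences. It is far from evident that these suffice at a useful width. About $d^2/2$ quadratic equations must hold exactly, over an alphabet that may have only two letters. Correcting the equations one at a time takes order $d^2$ rows, while rank only demands $d$. We show that $d$ times a polylogarithmic factor is enough, provided that the target keeps a fixed margin from the boundary of the convex region.

Our contributions are the following. All of them concern linear encoders with the uniform $s$-bit codebook.
\begin{enumerate}
\item We prove that, with margin $\eps$ and width $m\ge C\eps^{-2}d(s+\log^2d)$, convexity and parity are the only obstructions (Theorem~\ref{thm:main}). No symmetry or sparsity of the target is assumed. To our knowledge, no such result was known at subquadratic width, even for $s=1$.
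\item Under the margin condition, or under an explicit conditioning assumption, we show that the minimum of the quantized SSL objective at these widths is a squared distance to a shifted lattice (Theorem~\ref{thm:loss}). We also give a range of widths in which aggregation and re-quantization lose nothing (Corollary~\ref{cor:agg}).
\item We prove lower bounds (Theorem~\ref{thm:lower}). For fixed $s$ and $\eps$, our width is optimal within a factor $O(\log d)$. For $s=1$, the margin cannot be dropped. The conditioning assumption is sharp up to constants in the worst case.
\end{enumerate}
These are statements about what low-bit encoders with $m>d$ can represent. We do not claim that local gradient training finds such encoders.

\subsection{Related work}

{\bf Low-bit and bitwidth-heterogeneous learning.} Server-side de-quantization was proposed in \cite{yoon} and combined with SSL in \cite{fedqssl}. The latter uses the codebook of \cite{dorefa}, as we do. Recent analyses of low-precision training, such as \cite{eco,mahoney}, quantify the error that rounding adds to particular optimizers. We study the best error over all models in the format.

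{\bf Integer Gram factorizations.} The equation $G=w^Tw$ over the integers goes back to Mordell \cite{mordell}; see Beli et al.\ \cite{beli}, who treat diagonally dominant forms pair by pair with $O(d^2)$ rows. The closest work to ours in method is that of Ducas, Galbraith, Prest and Yu \cite{ducas}. They obtain integer factorizations of near-linear width under a spectral margin, by repeatedly rounding a real factor and then expanding the remainder in digits. We borrow this two-phase plan. Their factors have large entries, so the construction does not respect a prescribed bitwidth. The real-valued problem with bounded entries was studied in \cite{kashin,ammn}, and the factor $\log d$ in Theorem~\ref{thm:lower}(ii) is a form of the obstruction found there.

{\bf Binary codes and designs.} For $s=1$, our question is that of embedding a metric isometrically in a Hamming cube, where the convexity and parity conditions are classical \cite{deza}. Without a margin, an $\ell_1$ metric on $d$ points can require order $d^2$ coordinates \cite{ball}. The single target $G=mI$ corresponds to partial Hadamard matrices, for which algebraic constructions give linear width. Fourier methods count such matrices and other highly symmetric structures at polynomial size \cite{delauney,klp}. Our theorem covers all targets with a margin. Its proof reserves a flexible structure that absorbs the final error, a strategy familiar from design theory \cite{keevash}.

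\section{Preliminaries}

Throughout, $d\ge2$ and logarithms are to base $2$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, whose values may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Up to scale, the $s$-bit codebook of \cite{dorefa,fedqssl} is
\[
\A_s=\{\pm1,\pm3,\dots,\pm K\},\qquad K=2^s-1 .
\]
An $s$-bit encoder of \emph{width} $m$ and step $\Delta>0$ is the map $x\mapsto\Delta wx$ with $w\in\A_s^{m\times d}$. Its SSL loss is
\[
\mathcal L(w)=\|\bar X-\Delta^2w^Tw\|_F^2 .
\]
We call $G$ \emph{$(s,m)$-realizable} if $G=w^Tw$ for some $w\in\A_s^{m\times d}$. Encoders with the same step and Gram matrix produce the same features up to an isometry, so they support the same real linear probes.

\begin{definition}
A symmetric integer matrix $G$ is \emph{$(s,m)$-admissible} if, for distinct indices $i,j,k$,
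\[
G_{ii}\equiv m \pmod 8,\qquad G_{ij}\equiv m\pmod 2,\qquad G_{ij}+G_{jk}+G_{ki}\equiv 3m\pmod 4,
\]
and if moreover $G_{ii}=m$ when $s=1$. The set of these matrices is denoted by $\Lambda_{s,m}$.
\end{definition}

For odd $a,b,c$ we have $a^2\equiv1\pmod 8$ and $(a+b)(a+c)\equiv0\pmod 4$. Hence realizable matrices are admissible. Also, subtracting the Gram matrix of $n$ rows over $\A_s$ from an element of $\Lambda_{s,m}$ gives an element of $\Lambda_{s,m-n}$. We use this without further comment.

\begin{definition}
Let $\sigma^2=(4^s-1)/3$ be the mean square of the elements of $\A_s$. For $0<\eps\le1/2$, put
\[
\cP_s=\mathrm{conv}\{vv^T: v\in\A_s^d\},\qquad \cP_s^\eps=(1-\eps)\cP_s+\eps\sigma^2I .
\]
\end{definition}

Every $(s,m)$-realizable matrix lies in $m\cP_s$. Thus $\cP_s$ describes what $s$-bit encoders of unlimited width can express. Its center $\sigma^2I$ is the average of all the $vv^T$. Shrinking a matrix toward this center does not change its principal subspaces.

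\section{Algorithm}

Algorithm~\ref{alg} outlines the construction; its parameters are specified in the Appendix. It appends blocks of rows to $w$ and subtracts their Gram matrices from the target until nothing is left.

The first step accounts for the bulk of the target. Its error is small only in a relative sense, and may be large along the leading eigenvectors. The second step removes this error by a form of error feedback \cite{seide}: it emits half of what remains and passes the rounding error on to the other half. The residual is then close to a multiple of the identity.

The last steps achieve exact equality. We split the coordinates in two, realize the block between the halves exactly, and recurse on each half. An expansion of this block in powers of two would require large weights. We use the matrices $H_{2^j}\otimes I$ as place values instead, where $H_{2^j}$ is a Hadamard matrix. They scale lengths by $2^{j/2}$ although their entries lie in $\{0,\pm1\}$; such chains of scaled rotations are familiar from Barnes--Wall lattices \cite{barnes}. Zero is not in the codebook, so we make the positions of the zeros independent of the target. They can then be filled with signs whose contribution is subtracted in advance.

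\begin{algorithm}[ht]
\caption{Exact re-quantization at the server}\label{alg}
\textbf{Input}: $G\in\Lambda_{s,m}$ near $m((1-\eps)\Sigma+\eps\sigma^2I)$, where $\Sigma=\sum_v\pi_vvv^T\in\cP_s$
\begin{algorithmic}[1]
\STATE Select about $(1-\eps)m$ rows from the support of $\pi$. If $s\ge3$, add scaled Hadamard rows to supply most of the identity term (Section A.4).
\STATE Emit the positive semidefinite remainder by halving with error feedback (Lemma~\ref{lem:feedback}).
\STATE If $s\ge2$, match the diagonal using entries $\pm1,\pm3$ (Lemma~\ref{lem:absorb}).
\STATE Reserve $O(d\log^2d)$ rows. Spend all other remaining rows on reducing the norm of the off-diagonal residual to $O(d)$ (Lemma~\ref{lem:sign}).
\STATE Cancel the residual with the reserved rows (Lemmas~\ref{lem:digits} and \ref{lem:pattern}).
\end{algorithmic}
\end{algorithm}

{\bf Remark.} Step 1 invokes an existence theorem \cite{kls}, and membership in $\cP_1$ is NP-hard to decide \cite{pitowsky}. We therefore make no claim about running time. Steps 2--5 are explicit randomized constructions, and they alone are used in Corollary~\ref{cor:agg} and Theorem~\ref{thm:loss}(b).

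\section{Theoretical Analysis}

All proofs are in the Appendix. Put $\beta=1$ if $s=1$ and $\beta=5$ if $s\ge2$. The first lemma provides exactness near a multiple of the identity.

\begin{lemma}\label{lem:absorb}
If $m\ge Cd\log^2d$, $G\in\Lambda_{s,m}$ and $\|G-\beta mI\|\le m/100$, then $G$ is $(s,m)$-realizable.
\end{lemma}

The second lemma approximates an arbitrary positive semidefinite matrix. Its error is at most a constant per row, however large the eigenvalues of the target are.

\begin{lemma}\label{lem:feedback}
Let $P\succeq0$ be a real $d\times d$ matrix whose diagonal entries are at most $M$, where $M\ge2$. There are $n$ and $w\in\A_s^{n\times d}$ such that
\[
\|w^Tw-P\|\le Cn,\qquad n\le C\Big[\frac{M\log d}{K^2}+d\Big(1+\frac{\log d}{K^2}\Big)\log M\Big].
\]
\end{lemma}

\begin{corollary}\label{cor:comb}
There is an absolute constant $c_1>0$ with the following property. Let $m\ge Cd(s+\log^2d)$ and $G\in\Lambda_{s,m}$. Suppose that some $P\succeq0$ satisfies
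\[
\max_iP_{ii}\le \frac{c_1mK^2}{\log d},\qquad \|G-P-\beta mI\|\le \frac m{300}.
\]
Then $G$ is $(s,m)$-realizable.
\end{corollary}

Our main result extends this to the whole polytope, apart from a boundary layer.

\begin{theorem}\label{thm:main}
Let $s\ge1$, $0<\eps\le1/2$ and
\[
m\ge C\eps^{-2}d(s+\log^2d).
\]
Every $G\in\Lambda_{s,m}$ within spectral distance $\eps m/1000$ of $m\cP_s^\eps$ is $(s,m)$-realizable. In particular,
\[
\Lambda_{s,m}\cap m\cP_s^\eps\ \subseteq\ \{w^Tw: w\in\A_s^{m\times d}\}\ \subseteq\ \Lambda_{s,m}\cap m\cP_s .
\]
\end{theorem}

For $s=1$ this is an isometric embedding theorem. Let $\rho$ be an integer metric on $d$ points in which all triangles have even perimeter. Suppose that subtracting $\eps m/2$ from all nonzero distances leaves a nonnegative combination of cut semimetrics of total weight at most $(1-\eps)m$. Taking $G_{ij}=m-2\rho(i,j)$ shows that $\rho$ embeds isometrically in $\{0,1\}^m$ whenever $m\ge C\eps^{-2}d\log^2d$.

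We next turn to the SSL objective, where $\bar X$ is a real matrix.

\begin{theorem}\label{thm:loss}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\bar X/(m\Delta^2)\in\cP_s^\eps$ and $m\ge C\eps^{-2}d(s+\log^2d)$;
\item[(b)] $\max_i\bar X_{ii}\le1$, $\bar X\succeq I/\kappa$, $m\ge Cd(s+\log^2d)$, and
\begin{equation}\label{eq:window}
\frac{C\log d}{4^s}\le m\Delta^2\le\frac1{5\kappa}.
\end{equation}
\end{enumerate}
Then
\[
\min_{w\in\A_s^{m\times d}}\mathcal L(w)=\min_{G\in\Lambda_{s,m}}\|\bar X-\Delta^2G\|_F^2\le16d^2\Delta^4 .
\]
\end{theorem}

The optimal loss is thus the cost of rounding the \emph{Gram matrix} once. The errors of the $m$ rows do not accumulate. For comparison, take $s=1$ in case (a), and draw the rows independently with second moment $\Sigma=\bar X/(m\Delta^2)$. The expected loss is then
\[
m\Delta^4\sum_{i\ne j}(1-\Sigma_{ij}^2)\ge\eps m\,d(d-1)\Delta^4,
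\]
which exceeds the optimum by a factor of order at least $\eps m$.

When the target is an aggregate of low-bit encoders, the congruences hold automatically and the error vanishes.

\begin{corollary}\label{cor:agg}
Let client $k$ hold $w_k\in\A_{s_k}^{m_k\times d}$, with a step common to all clients, and let $G=\sum_ka_kw_k^Tw_k$ with positive integer weights $a_k$. Suppose that $s\ge2$, that $m\equiv\sum_ka_km_k\pmod 8$, and that
\[
C\max\Big\{d(s+\log^2d),\ \frac{\log d}{4^s}\max_iG_{ii}\Big\}\le m\le\frac{\lambda_{\min}(G)}5 .
\]
Then $G=w^Tw$ for some $w\in\A_s^{m\times d}$.
\end{corollary}

The bitwidth $s$ may be smaller than every $s_k$. While the second term of the maximum dominates, each bit removed multiplies the sufficient width by four.

Finally, we examine how far the hypotheses can be relaxed. Let $m^*(d,s,\eps)$ be the least positive integer such that, for all $m\ge m^*(d,s,\eps)$, every element of $\Lambda_{s,m}\cap m\cP_s^\eps$ is $(s,m)$-realizable.

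\begin{theorem}\label{thm:lower}
Let $d\ge C$.
\begin{enumerate}
\item[(i)] For $s\ge1$ and $0<\eps\le1/2$,
\[
m^*(d,s,\eps)\ge cd\Big(1+\frac{\log d}s\Big),\qquad m^*(d,1,\eps)\ge \frac{cd}\eps .
\]
\item[(ii)] For $\kappa\ge128$, there is $\bar X$ with $\max_i\bar X_{ii}\le1$ and $\bar X\succeq I/\kappa$ such that the following holds for all $s,m,\Delta$. If $w\in\A_s^{m\times d}$ and $\|\bar X-\Delta^2w^Tw\|\le1/\kappa$, then
\[
\frac{c\log d}{4^s}\le m\Delta^2\le\frac2\kappa .
\]
\end{enumerate}
\end{theorem}

Part (ii) matches both ends of \eqref{eq:window}. It also identifies the point at which width stops compensating for precision. For $d\ge C$ and $\kappa\ge128$, consider all covariances with $\max_i\bar X_{ii}\le1$ and $\bar X\succeq I/\kappa$. The least bitwidth at which each of them admits arbitrarily small loss, with width and step chosen freely, is
\[
\tfrac12\log\kappa+\tfrac12\log\log d+O(1).
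\]
The lower bound is part (ii). For the upper bound, fix $m\Delta^2=1/(5\kappa)$ in Theorem~\ref{thm:loss}(b) and let $m$ grow.

\section{Conclusion and Future Work}

Outside a boundary layer, a low-bit linear encoder of near-linear width can realize exactly every Gram matrix that convexity and parity permit. Under the stated margin or spectral conditions, this determines the optimal quantized SSL loss and allows lossless aggregation across bitwidths. Two quantitative gaps remain. For fixed $s$ and $\eps$, the threshold width lies between orders $d\log d$ and $d\log^2d$. For $s=1$, our bounds on it scale as $\eps^{-1}$ and $\eps^{-2}$. It also remains open whether low-bit local training can reach these optima, and whether nonlinear encoders admit a similar description.

\section*{A. Appendix}

Section A.1 collects standard tools. Sections A.2 and A.3 prove the two lemmas and Corollary~\ref{cor:comb}. Sections A.4--A.6 prove the remaining results.

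\subsection*{A.1. Preliminaries}

We write $\off(A)$ for $A$ with its diagonal set to zero, so $\|\off(A)\|\le2\|A\|$. A matrix is \emph{hollow} if it is symmetric with zero diagonal, and \emph{even} if all its entries are even integers. The matrix of absolute values of the entries of $A$ is $|A|$. For $p$ a power of two, $H_p$ is the corresponding Kronecker power of $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is symmetric and $H_p^2=pI$.

\begin{fact}\label{f:norm}
If $E\in\R^{n\times p}$ has independent mean-zero rows of subgaussian norm at most $b$, then
\[
\E\|E^TE-\E E^TE\|\le Cb^2(\sqrt{np}+p),\qquad \E\|E\|^2\le Cb^2(n+p).
\]
In particular, these bounds hold if the entries are independent, have mean zero and are bounded by $b$.
\end{fact}

This follows from Bernstein's inequality for $\|Ex\|^2-\E\|Ex\|^2$ and a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points, as in \cite[Theorem 4.6.1]{vershynin}. The argument does not require the rows to be isotropic or identically distributed.

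\begin{fact}\label{f:flat}
Let $p$ be a power of two, and let $V$ have $p$ rows and at most $p$ columns, each of norm at most $\rho$. There is a diagonal sign matrix $D$ such that all entries of $H_pDV$ have absolute value at most $3\rho\sqrt{\log(2p)}$.
\end{fact}

This is the randomized Hadamard transform \cite{ailon}. For random $D$, Hoeffding's inequality bounds the probability of failure by $2p^2e^{-4.5\log(2p)}<1$.

The third tool is a theorem of Kyng, Luh and Song \cite{kls}, which builds on \cite{mss}.

\begin{fact}\label{f:kls}
Let $y_1,\dots,y_N$ be vectors and let $\xi_1,\dots,\xi_N$ be independent, finitely supported real random variables. There are values $n_i$ in the support of $\xi_i$ such that
\[
\Big\|\sum_i(n_i-\E\xi_i)y_iy_i^T\Big\|\le4\Big\|\sum_i\mathrm{Var}(\xi_i)(y_iy_i^T)^2\Big\|^{1/2}.
\]
\end{fact}

\subsection*{A.2. Proof of Lemma~\ref{lem:absorb}}

We need three auxiliary lemmas. The first uses Krivine's sine transform \cite{krivine}.

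\begin{lemma}\label{lem:sign}
If $N$ is a real hollow matrix with $\|N\|\le1/4$, then $I+N\in\cP_1$. Moreover, there is an absolute constant $C_0\ge2$ such that, for all $n,p\ge1$ and every real hollow $p\times p$ matrix $N$ with $\|N\|\le n/8$, some $u\in\{\pm1\}^{n\times p}$ satisfies
\[
\|N-\off(u^Tu)\|\le C_0p .
\]
\end{lemma}

\begin{proof}
Let $\|N\|\le1/4$, and put $R=I+\sin[\pi N/2]$, with the sine applied entrywise. The spectral norm is submultiplicative under entrywise products, so $\|R-I\|\le\sinh(\pi/8)<1/2$. Let $g\sim\mathcal N(0,R)$ and $v=\mathrm{sign}(g)$. Since $\E v_iv_j=\frac2\pi\arcsin R_{ij}$, we have $\E vv^T=I+N$. This proves the first claim.

A known smoothing argument shows that $v$ has bounded subgaussian norm. Write $g=g'+g''$ with independent $g'\sim\mathcal N(0,R-I/2)$ and $g''\sim\mathcal N(0,I/2)$, and fix a unit vector $x$. Given $g'$, the coordinates of $v$ are independent, so Hoeffding's inequality applies to $\langle x,v-\E[v\mid g']\rangle$. The remaining term is
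\[
\langle x,\E[v\mid g']\rangle=\sum_ix_i\,\mathrm{erf}(g_i').
\]
It has mean zero and is a $2$-Lipschitz function of $g'$, whose covariance is at most $I$. Gaussian concentration applies to it.

Now let $\|N\|\le n'/4$, and draw $n'$ independent rows from the distribution just constructed for $N/n'$. By Fact~\ref{f:norm}, some outcome $u$ satisfies
\begin{equation}\label{eq:onestep}
\|N-\off(u^Tu)\|\le C_1(\sqrt{n'p}+p).
\end{equation}
Choose $C_2\ge2$ so that $C_1(\sqrt{np}+p)\le\lfloor n/2\rfloor/8$ whenever $n\ge C_2p$. We prove the second claim by induction on $n$, with $C_0=\max\{2,C_1(\sqrt{C_2}+1)\}$. If $n<C_2p$, use \eqref{eq:onestep} with $n'=n$. Otherwise use it with $n'=\lceil n/2\rceil$. The residual is hollow and has norm at most $\lfloor n/2\rfloor/8$, so the induction hypothesis supplies the other $\lfloor n/2\rfloor$ rows.
\end{proof}

\begin{lemma}\label{lem:digits}
Let $p=2^J$. There are an even $n\le Cp\log(2p)$ and a pattern $S\in\{0,1\}^{n\times p}$, both depending only on $p$, with the following property. Every even $p\times p$ matrix $N$ with $\|N\|\le2C_0p$ can be written as $N=A^TB$, where
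\[
|A|=S,\qquad A^TA\text{ is diagonal},\qquad B\in\{\pm1\}^{n\times p},\qquad\|B\|^2\le Cp\log(2p).
\]
\end{lemma}

\begin{proof}
Put $R_j=H_{2^j}\otimes I_{p/2^j}$ for $0\le j\le J$. For $j\ge1$ we have $R_j=R_{j-1}F_j$, where $F_j=I_{2^{j-1}}\otimes H_2\otimes I_{p/2^j}$. Each row of $F_j$ has two nonzero entries, both $\pm1$, and $\|F_j\|=\sqrt2$.

By Fact~\ref{f:flat}, there is a diagonal sign matrix $D$ such that the entries of
\[
X_J=R_J^{-1}DN/2=H_pDN/(2p)
\]
are bounded by $L_J=\lceil3C_0\sqrt{\log(2p)}\rceil$. Also $\|X_J\|\le C_0\sqrt p$.

For $j=J,\dots,1$, round the entries of $X_j$ to adjacent integers, independently and without bias. By Fact~\ref{f:norm}, we may fix an outcome $B_j$ with $\|X_j-B_j\|\le C\sqrt p$. Set $X_{j-1}=F_j(X_j-B_j)$. Then $X_{j-1}$ has entries bounded by $2$ and norm at most $C\sqrt{2p}$, and
\[
R_jX_j=R_jB_j+R_{j-1}X_{j-1}.
\]
It follows that $X_0=DN/2-\sum_{j\ge1}R_jB_j$ is an integer matrix. With $B_0=X_0$, we obtain
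\[
DN=2\sum_{j=0}^JR_jB_j,\qquad\|B_j\|\le C\sqrt p .
\]
The entries of $B_j$ are bounded by $L_j$, where $L_j=2$ for $j<J$.

Independently for each entry $b$ of $B_j$, choose a uniformly random sequence of $2L_j$ signs with sum $2b$. This defines sign matrices $B_{j,1},\dots,B_{j,2L_j}$ with sum $2B_j$. Each has independent entries and mean $B_j/L_j$, so $\E\|B_{j,l}\|^2\le Cp$. Fix an outcome with $\sum_{j,l}\|B_{j,l}\|^2\le Cp\sum_jL_j$.

Let $B$ be the vertical stack of the $B_{j,l}$, and let $A$ be the stack that has $R_jD$ in the position of $B_{j,l}$. Then
\[
A^TB=2D\sum_jR_jB_j=N,\qquad A^TA=\sum_j2^{j+1}L_jI .
\]
The number of rows is $n=2p\sum_jL_j\le Cp\log(2p)$, and $\|B\|^2\le Cn$. Finally, $|A|$ does not depend on $N$.
\end{proof}

\begin{lemma}\label{lem:pattern}
For every power of two $p$, there is a pattern $S_p\in\{0,1\}^{n_p\times p}$ with $n_p\le Cp\log^2(2p)$ and the following property. Every even hollow $p\times p$ matrix $N$ with $\|N\|\le C_0p$ equals $\off(t^Tt)$ for some $t$ with $|t|=S_p$.
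\end{lemma}

\begin{proof}
For $p=1$ no rows are needed. Assume the claim for $p$. Let $N$ be even and hollow of size $2p$, with $\|N\|\le2C_0p$, and denote its $p\times p$ blocks by $N_{ab}$.

Write $N_{12}=A^TB$ by Lemma~\ref{lem:digits}, and take the rows $[A\ \ B]$. They realize the off-diagonal block exactly. What remains consists of the diagonal blocks $N_{11}$ and $N_{22}-\off(B^TB)$. Both are hollow and have norm at most $Cp\log(2p)$. Both are even, since $B$ is a sign matrix with an even number of rows.

Fix an even $n'=O(p\log(2p))$, depending only on $p$, that is at least eight times this norm bound. Apply Lemma~\ref{lem:sign} with $n'$ rows to each block, and pad these rows with zeros on the other half of the coordinates. The two residual blocks are even and hollow, and have norm at most $C_0p$. The induction hypothesis realizes each of them, again with zero padding.

The resulting pattern does not depend on $N$. Its size satisfies $n_{2p}\le2n_p+Cp\log(2p)$, which gives the stated bound.
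\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
\emph{The case $s=1$.} We prove this case under the weaker hypothesis $\|G-mI\|\le m/12$. Let $p$ be the power of two in $[d,2d)$, and let $S$ consist of the first $d$ columns of $S_p$. By padding with zeros, Lemma~\ref{lem:pattern} shows that every even hollow $d\times d$ matrix of norm at most $C_0p$ equals $\off(t^Tt)$ for some $t$ with $|t|=S$. Let $t_0$ be such a matrix for the target $0$.

Using random signs and Fact~\ref{f:norm}, fix a matrix $z$ with $|z_{li}|=1-S_{li}$ and $\|z\|^2\le C(n_p+d)$. Whenever $|t|=S$, the matrix
\[
Y(t)=\begin{pmatrix}t+z\\t-z\end{pmatrix}
\]
has entries $\pm1$ and Gram matrix $2t^Tt+2z^Tz$.

Put $n=m-2n_p$ and $N=\off(G-2z^Tz)$. Since $m\ge Cd\log^2d$ with $C$ large,
\[
\|N\|\le m/12+4\|z\|^2\le n/8 .
\]
Lemma~\ref{lem:sign} gives $u\in\{\pm1\}^{n\times d}$ such that $N'=N-\off(u^Tu)$ has norm at most $C_0d$.

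We have $N'=G-u^Tu-Y(t_0)^TY(t_0)$, so $N'\in\Lambda_{1,0}$. In particular, $N'$ is even. Let $x_i\in\{0,1\}$ be the parity of $N'_{1i}/2$. The triangle congruence gives $N'_{ij}\equiv2(x_i+x_j)\pmod4$. In the first row of $u$, reverse the sign of each entry $i$ with $x_i=1$. This changes $(u^Tu)_{ij}$ by $\pm2$ if $x_i\ne x_j$, and leaves it unchanged otherwise. After this change, all entries of $N'$ are divisible by $4$, and $\|N'\|\le C_0d+2d\le2C_0p$.

Hence $N'/2=\off(t^Tt)$ for some $t$ with $|t|=S$. The stack of $u$ and $Y(t)$ is a sign matrix with $m$ rows. Its Gram matrix agrees with $G$ off the diagonal, and both have diagonal entries $m$.

\emph{The case $s\ge2$.} Write $G_{ii}=m+8\tau_i$. The $\tau_i$ are integers with $|\tau_i-m/2|\le m/800$. Let $n=\lceil0.6m\rceil$. Form an $n\times d$ matrix $u$ whose column $i$ has $\tau_i$ entries of magnitude $3$ and $n-\tau_i$ entries of magnitude $1$, with independent random signs. By Fact~\ref{f:norm}, some outcome has $\|\off(u^Tu)\|\le C\sqrt{md}$.

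The matrix $G'=G-u^Tu$ has diagonal entries $m-n$, so it lies in $\Lambda_{1,m-n}$. Moreover,
\[
\|G'-(m-n)I\|\le m/50+C\sqrt{md}\le(m-n)/12 .
\]
The first case supplies the remaining $m-n$ rows.
\end{proof}

\subsection*{A.3. Proofs of Lemma~\ref{lem:feedback} and Corollary~\ref{cor:comb}}

\begin{proof}[Proof of Lemma~\ref{lem:feedback}]
Let $p$ be the power of two in $[d,2d)$, and write $P=V_0^TV_0$ with $V_0\in\R^{p\times d}$. Given $V_j$, let $\rho_j$ be its largest column norm, choose $D_j$ by Fact~\ref{f:flat}, and put
\[
q_j=1+\Big\lceil\frac{9\rho_j^2\log(2p)}{pK^2}\Big\rceil,\qquad n_j=pq_j .
\]
Let $U_j$ be the stack of $q_j$ copies of $H_pD_j/\sqrt{n_j}$. Then $U_j^TU_j=I$, and the entries of $U_jV_j$ lie in $[-K,K]$.

Round the entries of $U_jV_j/\sqrt2$ to adjacent elements of $\A_s$, independently and without bias. Write the result as
\[
w_j=U_jV_j/\sqrt2+E_j .
\]
The entries of $E_j$ are independent, centered and bounded by $2$. The columns of $U_j^TE_j$ are therefore independent, centered and of bounded subgaussian norm. Apply Fact~\ref{f:norm} to $E_j$ and to $(U_j^TE_j)^T$. By Markov's inequality, some outcome satisfies both $\|E_j\|^2\le Cn_j$ and $\|U_j^TE_j\|^2\le Cd$. Fix such an outcome and define
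\[
V_{j+1}=V_j/\sqrt2-U_j^TE_j .
\]
The cross terms in the two Gram matrices cancel:
\begin{equation}\label{eq:feedback}
w_j^Tw_j+V_{j+1}^TV_{j+1}=V_j^TV_j+E_j^TE_j+E_j^TU_jU_j^TE_j .
\end{equation}
Since $\rho_0\le\sqrt M$ and $\|V_0\|\le\sqrt{dM}$, the recursion gives
\[
\rho_j\le2^{-j/2}\sqrt M+C\sqrt d,\qquad\|V_j\|\le2^{-j/2}\sqrt{dM}+C\sqrt d .
\]
Let $T=\lceil\log M\rceil$, so that $\|V_T\|^2\le Cd$. Let $w$ be the stack of $w_0,\dots,w_{T-1}$. It has $n=\sum_{j<T}n_j\ge d$ rows, and summing \eqref{eq:feedback} yields $\|w^Tw-P\|\le Cn$. Finally,
\[
n\le\sum_{j<T}\Big(2p+\frac{C(2^{-j}M+d)\log d}{K^2}\Big),
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comb}]
Write the hypothesis on the width as $d(s+\log^2d)\le\gamma^2m$. We choose $c_1\le1$ small, and then $\gamma$ small. Apply Lemma~\ref{lem:feedback} with $M=c_1mK^2/\log d\ge2$. Since $\log M\le\log m+2s$ and $s\le K^2$, the number of rows satisfies
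\[
n\le C(c_1m+ds+d\log d\log m).
\]
Using $\log m\le\log d+2\sqrt{m/d}$, we obtain $n\le C(c_1+\gamma)m$. Hence $n\le m/2$ and
\[
\|G-w^Tw-\beta(m-n)I\|\le m/300+Cn\le(m-n)/100 .
\]
Lemma~\ref{lem:absorb} realizes $G-w^Tw$ with $m-n$ rows.
\end{proof}

\subsection*{A.4. Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write
\[
G=(1-\eps)m\Sigma+\eps m\sigma^2I+Z,\qquad\Sigma=\sum_{v\in\A_s^d}\pi_vvv^T,\qquad\|Z\|\le\frac{\eps m}{1000},
\]
where $\pi$ is a probability vector. Write the hypothesis on the width as $d(s+\log^2d)\le\gamma^2\eps^2m$, with $\gamma$ a sufficiently small absolute constant. Put $h=4\sqrt{m(d+1)}$. Then
\begin{equation}\label{eq:h}
4d\le h\le\frac{5\gamma\eps m}{\log d}.
\end{equation}

\emph{Selecting the bulk.} To control the number of rows, append a coordinate and put $\tilde v=(v,K)\in\R^{d+1}$. Define
\[
\tilde\Sigma=\sum_v\pi_v\tilde v\tilde v^T,\qquad T=\tilde\Sigma+K^2I,\qquad y_v=T^{-1/2}\tilde v .
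\]
Then $\|y_v\|^2\le d+1$ and $\sum_v\pi_vy_vy_v^T\preceq I$.

Let $\mu=(1-\eps)m-h>0$, and let the $\xi_v$ be independent unbiased roundings of $\mu\pi_v$ to adjacent integers. Since $\mathrm{Var}(\xi_v)\le\mu\pi_v$, the right side of Fact~\ref{f:kls} is at most $h$. We obtain nonnegative integers $n_v$ with
\begin{equation}\label{eq:sandwich}
-hT\preceq\sum_vn_v\tilde v\tilde v^T-\mu\tilde\Sigma\preceq hT .
\end{equation}
Let $u$ contain $n_v$ copies of each row $v^T$, and let $r=m-\sum_vn_v$ be the number of rows still available. The last diagonal entry of \eqref{eq:sandwich} gives $|\sum_vn_v-\mu|\le2h$. Hence $|r-\eps m|\le3h$.

The leading $d\times d$ block of \eqref{eq:sandwich} shows that
\[
P_1=(1-\eps)m\Sigma+hK^2I-u^Tu
\]
satisfies $0\preceq P_1\preceq2h(\Sigma+K^2I)$. Its diagonal entries are thus at most $4hK^2$, and
\[
G-u^Tu=P_1+aI+Z,\qquad a=\eps m\sigma^2-hK^2 .
\]

\emph{Supplying the identity term.} If $s\le2$, then $\sigma^2=\beta$ and $K\le3$, so $|a-\beta r|\le24h$. In this case put $G'=G-u^Tu$, $P=P_1$ and $m'=r$.

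If $s\ge3$, then $\sigma^2\ge21$ and $K^2\le3\sigma^2$. By \eqref{eq:h}, we have $a\ge21(\eps m-3h)\ge5r$. Let $p$ be the power of two in $[d,2d)$, and let $n'\ge0$ be the largest multiple of $p$ such that
\[
b=a-5r-n'(K^2-5)\ge0 .
\]
Then $b<pK^2\le hK^2$. Since $\sigma^2=K(K+2)/3$ and $K\ge7$, we also have
\[
n'\le\frac{\eps m\sigma^2}{K^2-5}\le\frac{\eps m}2 .
\]
Append to $u$ a total of $n'/p$ copies of the first $d$ columns of $KH_p$. These $n'$ rows have Gram matrix $n'K^2I$. Put $m'=r-n'$ and $P=P_1+bI$. The residual is then $G'=P+5m'I+Z$.

\emph{Finishing.} In both cases, $G'\in\Lambda_{s,m'}$ and $P\succeq0$. By \eqref{eq:h}, for $\gamma$ small enough,
\[
m'\ge\frac{\eps m}3\ge\frac{d(s+\log^2d)}{3\gamma^2},\qquad\max_iP_{ii}\le5hK^2\le\frac{c_1m'K^2}{\log d},
\]
and
\[
\|G'-P-\beta m'I\|\le\frac{\eps m}{1000}+24h\le\frac{m'}{300}.
\]
Corollary~\ref{cor:comb} realizes $G'$ with $m'$ rows. Together with the rows already chosen, they form a matrix in $\A_s^{m\times d}$ with Gram matrix $G$.
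\end{proof}

\subsection*{A.5. Proofs of Theorem~\ref{thm:loss} and Corollary~\ref{cor:agg}}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Put $Y=\bar X/\Delta^2$. In case (b) we have $\kappa\ge1$, so \eqref{eq:window} forces $s\ge2$. In case (a) with $s=1$, we have $Y_{ii}=m$.

Round the off-diagonal entries of $Y$ symmetrically to $m+4\Z$, and round its diagonal entries to $m+8\Z$. The result is admissible, and each entry has moved by at most $4$. A nearest point $G$ of $\Lambda_{s,m}$ to $Y$ in Frobenius norm therefore satisfies
\[
\|G-Y\|\le\|G-Y\|_F\le4d .
\]
All realizable matrices are admissible, so it suffices to show that this $G$ is realizable.

In case (a), Theorem~\ref{thm:main} applies because $4d\le\eps m/1000$. In case (b), put $P=Y-5mI$. The right inequality in \eqref{eq:window} gives $P\succeq0$. The left one, together with $4^s\le4K^2$, gives $P_{ii}\le\Delta^{-2}\le c_1mK^2/\log d$. Corollary~\ref{cor:comb} applies because $4d\le m/300$.
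\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agg}]
The matrix $G$ is the Gram matrix of $\sum_ka_km_k$ rows with odd entries. Since $s\ge2$ and $m$ is congruent to this number modulo $8$, we have $G\in\Lambda_{s,m}$. Apply Corollary~\ref{cor:comb} with $P=G-5mI$.
\end{proof}

\subsection*{A.6. Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (i)]
Let $\mathcal F_n$ be the set of hollow $d\times d$ matrices with entries in $4\Z$ and norm at most $n/8$. Form a random hollow matrix by drawing the entries above the diagonal independently and uniformly from $4\Z\cap[-c\sqrt d,c\sqrt d]$. By Fact~\ref{f:norm}, applied to the upper triangular part, its norm is at most $d/160$ with probability at least $1/2$ when $c$ is small. Hence, for large $d$,
\begin{equation}\label{eq:count}
|\mathcal F_n|\ge\tfrac12(c\sqrt d/4)^{d(d-1)/2}\ge d^{0.24d^2}\qquad\text{whenever }n\ge d/20 .
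\end{equation}

Let $m$ be the least multiple of $4$ that is at least $m^*(d,s,\eps)$. For $N\in\mathcal F_m$, the matrix $m\sigma^2I+N$ is admissible, because $\sigma^2$ is odd and equals $1$ when $s=1$. Multiplying a random sign vector by an independent uniform element of $\A_s$ shows that $\sigma^2\cP_1\subseteq\cP_s$. By Lemma~\ref{lem:sign}, it follows that $m\sigma^2I+N\in m\cP_s^\eps$. All these matrices are therefore realizable. The choice $N=0$ forces $m\ge d$ by rank. Then \eqref{eq:count} forces $2^{smd}\ge d^{0.24d^2}$. This proves the first bound.

For the second bound, let $s=1$, $n=4\lfloor d/40\rfloor$ and $m=\lfloor n/(2\eps)\rfloor\ge n$. For $N\in\mathcal F_n$, put
\[
G=(m-n)\mathbf 1\mathbf 1^T+nI+N .
\]
This matrix is admissible. Since $n-\eps m\ge n/2$, Lemma~\ref{lem:sign} gives $(n-\eps m)I+N\in(n-\eps m)\cP_1$. Thus $G\in m\cP_1^\eps$.

Suppose that $G=w^Tw$ with $w\in\{\pm1\}^{m\times d}$. After changing the signs of rows, the first column of $w$ is $\mathbf 1$. Column $j$ then has $(m-G_{1j})/2\le n$ negative entries. After permuting rows, all negative entries have row index at most $nd$. There are at most $(nd+1)^{nd}\le d^{0.2d^2}$ such matrices $w$. By \eqref{eq:count}, some $G$ is not realizable. Hence $m^*(d,1,\eps)>m\ge cd/\eps$.
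\end{proof}

\begin{proof}[Proof of (ii)]
Let $r$ be the largest integer with $25^r<d$. Let $\mathcal U$ be a maximal $1/2$-separated subset of the unit sphere in $\R^r$ that contains $e_1,\dots,e_r$. Then $|\mathcal U|\le5^r$, and $\|a\|\le2\max_{u\in\mathcal U}|\langle a,u\rangle|$ for every $a\in\R^r$.

Let $V\in\R^{d\times r}$ contain each $u\in\mathcal U$ as a row $|\mathcal U|$ times. Its other rows, of which there is at least one, are zero. Put
\[
\bar X=\tfrac12VV^T+I/\kappa .
\]
Suppose that $W=\Delta w$ satisfies $\|\bar X-W^TW\|\le1/\kappa$. Then $W^TW=\frac12VV^T+Q$ with $0\preceq Q\preceq2I/\kappa$. Every entry of $W$ has magnitude at least $\Delta$, so a zero row of $V$ gives $m\Delta^2\le2/\kappa$.

The matrix $W$ has the same Gram matrix as the stack of $V^T/\sqrt2$ and $Q^{1/2}$, so it is the image of that stack under a partial isometry. Hence
\[
W=AV^T+F,\qquad A\in\R^{m\times r},\qquad\|F\|^2\le2/\kappa .
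\]
A column of $W$ associated with $e_i$ has norm at least $1/\sqrt2$. Therefore $\|Ae_i\|\ge1/\sqrt2-\sqrt{2/\kappa}\ge1/2$, and $\|A\|_F^2\ge r/4$.

For $u\in\mathcal U$, average the $|\mathcal U|$ columns of $W$ associated with $u$. The average has entries bounded by $\Delta K$. It equals $Au+f_u$, where $\|f_u\|^2\le2/(\kappa|\mathcal U|)$. Row $l$ of $A$ consequently has norm at most $2\Delta K+2\max_u|(f_u)_l|$. Squaring and summing over $l$ gives
\[
\frac r4\le\|A\|_F^2\le8m\Delta^2K^2+8\sum_u\|f_u\|^2\le8m\Delta^2K^2+\frac{16}\kappa .
\]
Since $\kappa\ge128$ and $r\ge1$, we conclude that $m\Delta^24^s\ge r/64\ge c\log d$.
\end{proof}

\end{document}
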